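# The Price of False Positives in Private Query Answering with a Predicted Workload

Claude

*Autonomous unpublished manuscript*

## Abstract

A differentially private curator who is told which queries to expect can prepare their answers with the Matrix Mechanism. We ask what is lost when some of the expected queries never arrive. Consider $S$ counting queries in arbitrary order, and a prediction that misses $B$ of them and contains $F$ others. We show that the best competitive ratio in total squared error, against the offline Matrix Mechanism for the realized stream, is

$$\widetilde\Theta\Big(1+\frac{B^2}{S}+\min\Big\{\Big(\frac{F^2}{S}\Big)^{1/3},\;F^{1/3},\;S^{1/2}\Big\}\Big).$$

The hidden factors are polylogarithmic in $S$, $F$ and $1/\delta$, and do not depend on the domain size. Thus about $\sqrt S$ false positives are free, but a prediction with perfect recall and 99% precision can leave a gap of $\widetilde\Theta(S^{1/3})$. The lower bound applies to every private online mechanism. The upper bound is attained by SIEVE, an unbiased Gaussian mechanism that needs neither $F$ nor $B$ in advance. SIEVE is not computationally efficient.

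## 1 Introduction

The Matrix Mechanism (Li et al., 2010) lowers the error of private linear queries by fitting correlated noise to a known workload. LAPRAS (Mundra et al., 2026) brings this saving to query streams. It runs the Matrix Mechanism on a predicted set $P$ and answers the unpredicted, or *bad*, queries with independent noise.

Its utility theorem assumes that every query in $P$ occurs. False positives are studied only in experiments, where they have little effect, and guarantees for adversarial arrival orders are left open. If false positives were always cheap, a predictor could simply list every plausible query. We therefore ask: **how many false positives can a curator tolerate while remaining competitive with one who knows the stream?**

One might expect a price logarithmic in $|P|$, since known separations between online and offline query release draw the stream from an exponentially larger family. The price turns out to be polynomial. Throughout, let

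$$\Psi(S,F)=\min\{(F^2/S)^{1/3},\,F^{1/3},\,S^{1/2}\},\qquad \lambda=\log_2(S+F+2).$$

We prove the following.

- **SIEVE.** We give a mechanism with competitive ratio $O(1+\lambda^5\Psi(S,F)+\lambda B^2/S)$ for every domain, prediction and arrival order (Theorem 4.6).
- **A matching lower bound.** No private online mechanism improves on this by more than logarithmic factors (Theorem 5.3). The term $\Psi$ is necessary even when the stream is a subsequence of a known ordering of $P$.
- **Four regimes.** With no bad queries, the two results give the following ratios, up to logarithmic factors.

| False positives | $F\le S^{1/2}$ | $S^{1/2}\le F\le S$ | $S\le F\le S^{3/2}$ | $F\ge S^{3/2}$ |
|---|---|---|---|---|
| Optimal ratio | $1$ | $(F^2/S)^{1/3}$ | $F^{1/3}$ | $S^{1/2}$ |

The upper bound also covers the uniformly random order assumed by LAPRAS. The lower bound uses the order of arrival and makes no claim about that model.

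## 2 Related Works

The closest results concern online factorization without predictions. On a domain of size $n$, Nikolov, Tang and Ullman (2026) match the offline factorization norm $\gamma_2$ within $O(\log^3 n)$, times a factor for unknown scale. Nikolov and Tang (2026) extend polylogarithmic competitiveness to adaptive queries. These bounds concern maximum error and depend on $\log n$, the length of a record, which can be as large as the number of queries.

Building on Bun, Steinke and Ullman (2017), Nikolov and Tang also prove a lower bound of $\Omega(\sqrt{\log n}/\log\log n)$ by binary search over thresholds. Putting all those thresholds in $P$ gives a gap in squared error that is only about logarithmic in $F$. Our lower bound starts from the same binary search and compresses its exponentially many queries into a pool of cubic size. This raises the gap to $\widetilde\Omega(F^{1/3})$. We know of no earlier polynomial lower bound in this setting, or of a matching upper bound.

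Predictions were used for other private tasks by Khodak et al. (2023). Our algorithm also borrows several ideas from outside privacy. Its grouping step follows universal set cover (Jia et al., 2005). Its base predictor is that of Alon, Hanneke, Holzman and Moran (2021) for partial concept classes. We turn this predictor into experts as in Ben-David et al. (2009), and subsample its corrections as in label-efficient prediction (Helmbold and Panizza, 1997). Our weighted factorization combines full-matrix AdaGrad (Duchi et al., 2011) with exponential load weights (Aspnes et al., 1997). It follows Nikolov, Tang and Ullman in passing from average to worst-case column norms. Weights are carried between time intervals as in the specialists framework (Freund et al., 1997).

## 3 Privacy Tools

A database is a histogram $x\in\mathbb Z_{\ge0}^n$ over $n$ possible records. Two databases are adjacent if they are at $\ell_1$ distance one. A *counting query* is a nonzero vector $q\in\{0,1\}^n$. We identify a multiset of queries with the matrix that has them as rows. We assume $0<\epsilon\le1$ and $0<\delta<1$.

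**Definition 3.1 (Differential Privacy).** A mechanism $\mathcal M$ is $(\epsilon,\delta)$-DP if $\Pr[\mathcal M(x)\in O]\le e^\epsilon\Pr[\mathcal M(x')\in O]+\delta$ for all adjacent $x,x'$ and all events $O$.

**Theorem 3.2 (Standard Facts; Dwork and Roth, 2014).** Post-processing preserves $(\epsilon,\delta)$-DP. For databases at distance $u$, the defining inequality holds with parameters $(u\epsilon,ue^{u\epsilon}\delta)$. Let $\sigma$ be the least scale such that adding $N(0,\sigma^2I)$ to any function of $\ell_2$ sensitivity at most one is $(\epsilon,\delta)$-DP. Then $\sigma^2\le2\ln(1.25/\delta)/\epsilon^2$.

**Definition 3.3 (Matrix Mechanism).** Call a factorization $W=LR$ *normalized* if the columns of $R$ have Euclidean norm at most one. Over such factorizations, let $\mathrm{OPT}(W)$ be the minimum of $\|L\|_F^2$, and let $\gamma_2(W)$ be the minimum of the largest row norm of $L$. The optimal Matrix Mechanism releases $L(Rx+\sigma g)$ for a standard Gaussian vector $g$. Its total squared error is $\sigma^2\mathrm{OPT}(W)$.

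**Lemma 3.4.** Deleting or duplicating columns does not increase $\mathrm{OPT}$. Moreover:

1. If $W_1,W_2,\dots$ are disjoint sets of rows of $W$, then $\sum_i\mathrm{OPT}(W_i)\le\mathrm{OPT}(W)$.
2. $\mathrm{OPT}(W+W')\le2\mathrm{OPT}(W)+2\mathrm{OPT}(W')$. The same bound holds for $W$ stacked on $W'$.
3. If $W$ has $m$ rows and squared column norms at most $c$, then $\mathrm{OPT}(W)\le mc$. Any $m$ counting queries have $m\le\mathrm{OPT}\le m^2$.
4. If $d$ queries are *shattered*, meaning that their columns include all of $\{0,1\}^d$, then they have $\mathrm{OPT}\ge d^2/4$.

The proof is in Appendix A.

**Definition 3.5 (Online Answering with a Prediction).** The mechanism knows $S$ and a multiset $P$ of counting queries. A stream $Q=(q_1,\dots,q_S)$ of counting queries is fixed in advance and revealed one query at a time. The answer $a_t$ is due before $q_{t+1}$ is revealed, and the answers must be jointly $(\epsilon,\delta)$-DP for every $Q$. The error is

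$$\mathrm{err}(\mathcal M,Q)=\sup_x\ \mathbb E\sum_t(a_t-\langle q_t,x\rangle)^2.$$

The multiset differences $P\setminus Q$ and $Q\setminus P$ are the *false positives* and the *bad queries*. The optimal competitive ratio is

$$\mathrm{CR}(S,F,B)=\sup_{n,P}\ \inf_{\mathcal M}\ \sup_{Q:\ |P\setminus Q|\le F,\ |Q\setminus P|\le B}\ \frac{\mathrm{err}(\mathcal M,Q)}{\sigma^2\,\mathrm{OPT}(Q)}.$$

## 4 SIEVE

A *plan* is a deterministic online rule that sees $q_t$ and outputs a finitely supported vector $\ell_t$. It never sees $x$. The released answer is $\langle q_t,x\rangle+\sigma\langle\ell_t,g\rangle$, where $g$ is one sequence of independent standard Gaussians.

Let $L$ have rows $\ell_t$. The *cost* of the plan is $\|L\|_F^2$. The *load* of a vector $w$ is $\min\{\|\rho\|^2:L\rho=w\}$, and the load of the plan is the largest load of a column of the stream. Cost measures error and load measures privacy loss.

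We combine plans by giving them disjoint coordinates of $g$ and adding their outputs. A plan run on a substream outputs zero at other times. Costs then add, and for any decomposition $w=\sum_iw_i$,

$$\mathrm{load}(w)\le\sum_i\mathrm{load}_i(w_i).\tag{1}$$

The decomposition may be chosen in hindsight, because it appears only in the analysis.

> **Algorithm 1: SIEVE**
>
> **Input:** prediction $P$, length $S$, budget $(\epsilon,\delta)$, database $x$.
>
> 1. Choose a *core* $P_0\subseteq P$ of size $\min\{S,|P|\}$ that minimizes $\mathrm{OPT}(P_0)$. Let $U=P\setminus P_0$ be the *pool*, and let $M=|U|$.
> 2. For $t=1,\dots,S$, match $q_t$ to an unused copy in $P$, if there is one.
>    - If the copy is in $P_0$, take its row of $L$ in an optimal factorization of $P_0$.
>    - If there is no copy and this is the $b$-th bad query, take $\sqrt b$ times a fresh unit vector.
>    - If the copy is in $U$, find the least $\Phi\in\{S,2S,4S,\dots\}$ with $\mathrm{OPT}(q_1,\dots,q_t)\le\Phi$. Take the output of the plans of *phase* $\Phi$.
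>    - Scale the chosen vector as in Section 4.1 to obtain $\ell_t$. Release $\langle q_t,x\rangle+\sigma\langle\ell_t,g\rangle$.

The difficulty lies in the pool, since preparing answers to all of it may cost far more than answering the part that arrives. SIEVE prepares only large groups of pool queries that are easy to answer together. Few arriving queries can fall outside these groups, and a second plan handles that short remainder.

### 4.1 Privacy Budget Allocation

The total load must be at most one. The core and the bad queries each receive a share of $1/3$. By Lemma 3.4(3) there are at most $\nu=\lceil\log_2S\rceil+1$ phases. Each phase starts at most two fresh plans, listed in Table 1, and each of these receives a share of $1/(6\nu)$.

A plan with guaranteed load bound $\beta$ and share $\alpha$ has its outputs multiplied by $\sqrt{\beta/\alpha}$. Its load becomes at most $\alpha$, and its cost is multiplied by $\beta/\alpha$.

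**Table 1.** The plans of one phase.

| Pool size | Group size $m$ | Plan for queries outside the groups |
|---|---|---|
| $1\le M\le S$ | $\lceil(MS)^{1/3}\rceil$ | a fresh unit vector per query |
| $S<M\le S^{3/2}$ | $\lceil M^{2/3}\rceil$ | expert plan with $s=\min\{2m,S\}$ |
| $M>S^{3/2}$ | no groups | expert plan with $s=S$ |

#### 4.1.1 Grouped Plan

Start with all of $U$. While the remaining pool has an $m$-element subset with $\gamma_2^2\le\Phi/m$, remove an $m$-element subset with least $\gamma_2$ and call it a *group*. Give each group its own noise coordinates and a normalized factorization attaining its $\gamma_2$. When a member of a group arrives, output its row of the left factor.

#### 4.1.2 Expert Plan

This plan is given an integer $1\le s\le\Phi$. It serves *admissible* streams: those $T\subseteq U$ with $|T|\le s$ and $\mathrm{OPT}(T)\le\Phi$. Time is counted within $T$. Set

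$$\theta=\Phi/s,\qquad k=\big\lfloor\lceil4\sqrt s\rceil\log_2(M+1)\big\rfloor,\qquad h=\lceil\log_2s\rceil+1,\qquad K=6(k+1)h.$$

A *predictor* is a deterministic online rule that outputs a bit on seeing each query. Lemma 4.2 supplies a small family of predictors that approximates every column of $T$. An *expert* is one of these predictors together with a partition of $[2^{h-1}]$ into at most $K$ dyadic intervals. There are $N\le(2s)^{k+K}$ experts. For a dyadic interval $I$, let $J_I$ be the set of experts whose partition contains $I$, and let $T_I$ be the rows arriving during $I$.

**Clipping.** For each $I$ with $J_I\ne\emptyset$, we build a Boolean matrix $A_I$ online, with one column per expert in $J_I$. This column copies the expert's predictions during $I$ for as long as they stay within Hamming distance $2\theta$ of the corresponding prefix of some column of $T_I$. At the first step where this would fail, choose a column of $T_I$ that was within distance $2\theta$ before that step, and copy it for the rest of $I$, including that step. Every column of $A_I$ is therefore within distance $2\theta$ of a column of $T_I$.

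**Weights.** Each expert $c$ starts with weight $\omega_c=1/N$. When $I$ begins, start the plan of Lemma 4.3 on $A_I$ with prior $\pi_c=\omega_c/\omega(J_I)$. When $I$ or the stream ends, that plan returns a distribution $\pi'$. We then multiply $\omega_c$ by $\pi'_c/\pi_c$ for each $c\in J_I$.

The expert plan is the combination of these interval plans and one further plan, which outputs $\sqrt\theta$ times a fresh unit vector at each step.

### 4.2 Theoretical Analysis

Lemmas 4.2 and 4.3 are proved in Appendix A.

**Lemma 4.1 (Groups).** Let $T\subseteq U$ satisfy $|T|\le S$ and $\mathrm{OPT}(T)\le\Phi$. Fewer than $2m$ queries of $T$ lie outside the groups. On the others, the grouped plan has load at most $M/m$ and cost at most $2\Phi(1+\ln S)$.

*Proof.* Let $n_i$ be the number of queries of $T$ left in the pool after $i-1$ groups have been removed. Suppose $n_i\ge2m$. In an optimal factorization of $T$, at least half of these $n_i$ rows have squared norm at most $2\Phi/n_i$. So the remaining pool has an $m$-element subset with $\gamma_2^2\le2\Phi/n_i\le\Phi/m$, and the procedure does not stop. This proves the first claim.

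It also shows that group $i$ has $\gamma_2^2\le2\Phi/n_i$ when $n_i\ge2m$. The same holds when $1\le n_i<2m$, since then $\Phi/m<2\Phi/n_i$. The cost is therefore at most

$$\sum_{i:\,n_i\ge1}(n_i-n_{i+1})\frac{2\Phi}{n_i}\le2\Phi\sum_{j=1}^{S}\frac1j.$$

There are at most $M/m$ groups, and each contributes load at most one. ∎

**Lemma 4.2 (Predictors).** There is a family of at most $(s+1)^k$ predictors, depending only on $U$ and $s$, with the following property. For every admissible $T$ and every column of $T$, some predictor disagrees with that column in at most $3(k+1)\theta$ positions.

**Lemma 4.3 (Weighted Factorization).** Let the $\tau$ rows of a Boolean matrix $A$ arrive online, and let $\pi$ be a positive distribution on its columns. There is a plan of cost at most $4\,\mathrm{OPT}(A)$ that also returns a positive distribution $\pi'$ such that column $c$ has load at most

$$\ln(\pi'_c/\pi_c)+2\ln(1+\tau).$$

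The plan does not need to know $\tau$.

**Theorem 4.4 (Short Streams).** On every admissible stream, the expert plan has cost at most $25h\Phi$ and load at most

$$\ln N+2K\ln(1+s)+3(k+1)=O\big(\sqrt s\,h^2\log(M+2)\big).$$

*Proof.* **Cost.** By clipping, $A_I$ is the sum of a matrix whose columns are columns of $T_I$ and a matrix with squared column norms at most $2\theta$. Lemma 3.4 gives

$$\mathrm{OPT}(A_I)\le2\,\mathrm{OPT}(T_I)+4\theta|T_I|.$$

Dyadic intervals of one length are disjoint, so over each length these bounds sum to at most $2\Phi+4\theta s=6\Phi$. There are $h$ lengths. By Lemma 4.3, the interval plans cost at most $24h\Phi$. The further plan costs at most $\theta s=\Phi$.

**Load.** Fix a column $w$ of $T$ and the predictor given for it by Lemma 4.2. Cut $[2^{h-1}]$ into at most $3(k+1)$ intervals, each containing at most $\lceil\theta\rceil\le2\theta$ disagreements. Split each into at most $2h$ dyadic intervals. The resulting partition $\Pi$ and the predictor form an expert $c$.

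This expert is never clipped, because $w$ itself stays within distance $2\theta$ on each $I\in\Pi$. Extending columns by zero outside their intervals, we obtain

$$w=\sum_{I\in\Pi}(\text{column }c\text{ of }A_I)+e,\qquad\|e\|^2\le3(k+1)\theta.$$

The vector $e$ has load at most $3(k+1)$ in the further plan.

No other interval changes the weights in $J_I$ while $I$ is running, and the update at the end of $I$ preserves their sum. So the total weight is always one. Writing $\pi^I,\pi'^I$ for the two distributions of interval $I$, we have

$$\sum_{I\in\Pi}\ln\frac{\pi'^I_c}{\pi^I_c}=\ln\frac{\omega_c^{\mathrm{final}}}{1/N}\le\ln N.$$

Lemma 4.3 and (1) now give the stated bound. ∎

The telescoping sum is what gives $\sqrt s$. Both $\ln N$ and $K$ are $\widetilde O(\sqrt s)$, so restarting the weights in every interval would give load $\widetilde O(s)$.

**Theorem 4.5 (Privacy Guarantee).** SIEVE is $(\epsilon,\delta)$-DP for every $P$ and $Q$.

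*Proof.* Before scaling, the core has load at most one, and the bad queries have load at most $\sum_{b\le S}1/b\le1+\ln S$.

The queries passed to phase $\Phi$ lie in a prefix of $Q$ with $\mathrm{OPT}\le\Phi$, so Lemma 4.1 applies to them. In the first row of Table 1, the queries outside the groups thus have load at most $2m$. In the other two rows, the expert plan receives an admissible stream, since $s\le S\le\Phi$, and Theorem 4.4 applies.

Every plan therefore has a load bound that is known in advance and holds on every stream. After scaling, (1) gives total load at most one. Hence $Q=LR$ is a normalized factorization for some $R$ that does not depend on $x$. The answers equal $L(Rx+\sigma g)$, and Theorem 3.2 completes the proof. ∎

**Theorem 4.6 (Utility Guarantee).** On a stream $Q$ with at most $F$ false positives and at most $B$ bad queries,

$$\mathrm{err}(\mathrm{SIEVE},Q)\le\sigma^2\Big[\big(6+O(\lambda^5\Psi(S,F))\big)\mathrm{OPT}(Q)+O(\lambda B^2)\Big].$$

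*Proof.* The error is $\sigma^2$ times the total cost after scaling.

**Core and bad queries.** We can extend $P\cap Q$ to a subset of $P$ of size $\min\{S,|P|\}$ by adding at most $B$ queries. By the choice of $P_0$ and Lemma 3.4,

$$\mathrm{OPT}(P_0)\le2\,\mathrm{OPT}(Q)+2B^2.$$

The scaled core costs at most three times this. The scaled bad queries cost at most $3(1+\ln S)B^2$.

**One phase.** We have $M=\max\{0,|P|-S\}\le F$, and we may assume $M\ge1$. Put $\psi=\Psi(S,M)\le\Psi(S,F)$. In the three rows of Table 1, $\psi$ equals $(M^2/S)^{1/3}$, $M^{1/3}$ and $S^{1/2}$ respectively. For each plan we bound its cost times its load bound.

- For the grouped plan, $M/m\le\psi$. Lemma 4.1 gives $O(\lambda\psi\Phi)$.
- For the fresh unit vectors, the product is at most $4m^2\le16(MS)^{2/3}=16\psi S\le16\psi\Phi$.
- For the expert plan, $\sqrt s\le2\psi$. Theorem 4.4 gives $O(\lambda^4\psi\Phi)$.

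After division by the share $1/(6\nu)$, phase $\Phi$ costs $O(\lambda^5\psi\Phi)$.

**All phases.** Since $\mathrm{OPT}(Q)\ge S$, every phase used has $\Phi\le2\,\mathrm{OPT}(Q)$. These values of $\Phi$ sum to at most $4\,\mathrm{OPT}(Q)$. ∎

## 5 Worst-Case Evaluation

We now build streams on which no mechanism does substantially better. A binary search of depth $D$ is harder online than offline by a factor of about $D$, but it draws on about $2^D$ possible queries. We replace each step by a block of $r$ queries and hash all blocks into a small pool. Hash collisions make the offline problem harder. When $r\ge D$, however, they add no more error than the blocks already require.

**Query Families.** Let $r$ be a power of two with $Dr\le S$, and let $H$ be an $r\times r$ Hadamard matrix. The *main records* are the pairs $(y,i)\in\{\pm1\}^D\times[r]$. A *labelling* assigns a label $\chi(v,k)\in[\Lambda]$ to every sign string $v$ of length less than $D$ and every $k\in[r]$. For $(t,k,a)\in[D]\times[r]\times[\Lambda]$, define the *hard query*

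$$q_{t,k,a}(y,i)=\mathbf 1[\chi(y_{<t},k)=a]\cdot\mathbf 1[y_tH_{ki}=1].$$

Add $S-Dr$ *padding queries* that vanish on the main records. Finally, give every query one extra record on which it alone equals one. All queries are then distinct and nonzero.

**Query Stream.** For $y\in\{\pm1\}^D$, the stream $Q_y$ consists of $D$ blocks followed by the padding. Block $t$ contains $q_{t,k,\chi(y_{<t},k)}$ for $k=1,\dots,r$. The first $t$ blocks depend only on $y_{<t}$.

**Lemma 5.1 (Online Error).** Let $\delta\le\epsilon/6$. For every labelling and every online $(\epsilon,\delta)$-DP mechanism $\mathcal M$, some $y$ has $\mathrm{err}(\mathcal M,Q_y)\ge D^2r^2/(700\epsilon^2)$.

*Proof.* We may assume all these errors are finite. Let $u=\lfloor1/\epsilon\rfloor\ge1/(2\epsilon)$. Draw the main coordinates of $x$ independently and uniformly from $\{0,u\}$, and set the others to zero. Independently, draw $y$ and $i$ uniformly. Run $\mathcal M$ on $x$ and $Q_y$. Let $\eta_{t,k}$ be its signed error on query $k$ of block $t$, and put

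$$Z=\sum_{t,k}y_tH_{ki}\,\eta_{t,k}.$$

Expand $Z^2$. Averaging over $i$ removes the terms with $k\ne k'$. For $t<t'$, the sign $y_{t'}$ is independent of $(y_t,\eta_{t,k},\eta_{t',k})$ because $\mathcal M$ is online. Those terms vanish as well, so

$$\mathbb EZ^2=\mathbb E\sum_{t,k}\eta_{t,k}^2\le\max_y\mathrm{err}(\mathcal M,Q_y).\tag{2}$$

Now condition on $y$, on $i$, and on all coordinates of $x$ other than $j=(y,i)$. Then $Z=V-\kappa x_j$, where $V$ is a fixed affine function of the answers and

$$\kappa=|\{(t,k):y_tH_{ki}=1\}|.$$

Let $\alpha=\Pr[V\ge\kappa u/2\mid x_j=0]$ and $\beta=\Pr[V<\kappa u/2\mid x_j=u]$. Theorem 3.2 gives $1-\beta\le e\alpha+e\delta/\epsilon\le e\alpha+1/2$. Thus $\alpha+\beta\ge1/(2e)$, and the conditional expectation of $Z^2$ is at least

$$\frac{\alpha+\beta}{2}\Big(\frac{\kappa u}{2}\Big)^2\ge\frac{\kappa^2u^2}{16e}.$$

Since $\mathbb E\kappa=Dr/2$, Jensen's inequality gives $\mathbb EZ^2\ge D^2r^2/(256e\,\epsilon^2)$. Combine this with (2) and $256e<700$. ∎

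A *collision* of $y$ and $y'$ is a pair $(t,k)$ with $y_{<t}\ne y'_{<t}$ and $\chi(y_{<t},k)=\chi(y'_{<t},k)$. Call a labelling *sparse* if every two strings have at most $4r$ collisions. This is a distance condition of the kind used for tree codes (Schulman, 1996).

**Lemma 5.2 (Offline Error).** If $r\ge D$, there is a sparse labelling with $\Lambda=D$. For any sparse labelling and any $y$,

$$\mathrm{OPT}(Q_y)\le12Dr^2\log_2^2(2D)+S.$$

*Proof.* Choose all labels independently and uniformly from $[D]$. For fixed $y,y'$, the number $X$ of collisions is a sum of at most $Dr$ independent indicators of mean $1/D$. So $\mathbb Ee^X\le e^{(e-1)r}$, and $\Pr[X>4r]\le e^{-2r}$. There are at most $4^D\le4^r<e^{2r}$ pairs, so some labelling is sparse.

For the second claim, consider the $Dr$ hard rows of $Q_y$ and a column $(y',i)$. Let $\tau$ be the first index at which $y'$ differs from $y$, with $\tau=D+1$ if $y'=y$.

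- For $t<\tau$, the entry in row $(t,k)$ is $\mathbf 1[y_tH_{ki}=1]$.
- For $t=\tau$, there are at most $r$ nonzero entries.
- For $t>\tau$, every nonzero entry is a collision.

Hence the hard rows equal $W+E$, where

$$W_{(t,k),(y',i)}=\mathbf 1[t<\tau]\cdot\mathbf 1[y_tH_{ki}=1],$$

$W$ vanishes on the extra records, and $E$ is Boolean with at most $5r$ ones per column. By Lemma 3.4(3), $\mathrm{OPT}(E)\le5Dr^2$.

For $W$ we use the binary tree factorization (Dwork et al., 2010; Chan et al., 2011). Let $\alpha_t$ indicate the dyadic intervals of length at most $D$ that contain $t$, and let $\beta_\tau$ indicate the intervals in the binary decomposition of $[\tau-1]$. Then $\mathbf 1[t<\tau]=\langle\alpha_t,\beta_\tau\rangle$, and both vectors have squared norm at most $\log_2(2D)$. Factor $W$ with rows $\alpha_t\otimes(\mathbf 1[y_tH_{ki}=1])_{i\in[r]}$ and columns $\beta_\tau\otimes e_i$. After normalization, this gives $\mathrm{OPT}(W)\le Dr^2\log_2^2(2D)$.

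Now apply Lemma 3.4(2). The padding queries are point queries on records that no other query uses, so they add at most $S$. ∎

**Theorem 5.3 (Optimal Competitive Ratio).** There are absolute constants $c,C>0$ such that, for all $S\ge1$, $F\ge0$, $0\le B\le S$ and $\delta\le\epsilon/6$,

$$\frac{c}{\lambda^2\ln(1/\delta)}\Big(1+\Psi(S,F)+\frac{B^2}{S}\Big)\le\mathrm{CR}(S,F,B)\le C\lambda^5\Big(1+\Psi(S,F)+\frac{B^2}{S}\Big).$$

*Proof.* The upper bound follows from Theorems 4.5 and 4.6 and $\mathrm{OPT}(Q)\ge S$. For the lower bound, note that $\epsilon^2\sigma^2=O(\ln(1/\delta))$. It therefore suffices to bound $\epsilon^2\mathrm{err}/\mathrm{OPT}$ from below, using one instance for each term.

**False positives.** Suppose $\Psi=\Psi(S,F)\ge2$, so that $S\ge4$. Let $D=\lfloor\Psi/2\rfloor$, and let $r$ be the least power of two with $r\ge\max\{D,\sqrt{S/D}\}$. Then

$$Dr\le\max\{2D^2,2\sqrt{SD}\}\le S,\qquad D^2r\le\max\{2D^3,2\sqrt{SD^3}\}\le F,\qquad Dr^2\ge S.$$

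Take a sparse labelling with $\Lambda=D$. Let $P$ consist of all $D^2r$ hard queries and the padding. Every $Q_y$ has no bad queries and at most $F$ false positives. By Lemmas 5.1 and 5.2, some $y$ satisfies

$$\frac{\epsilon^2\,\mathrm{err}(\mathcal M,Q_y)}{\mathrm{OPT}(Q_y)}\ge\frac{D^2r^2}{700\cdot13\,Dr^2\log_2^2(2D)}=\Omega(\Psi/\lambda^2).$$

**Bad queries.** Suppose $B\ge1$. Take $D=B$, $r=1$ and an injective labelling, which has no collisions. Let $P$ be the padding alone. There are $B$ bad queries and no false positives, and the two lemmas give $\Omega(B^2/(S\lambda^2))$.

**The constant term.** Take $D=\Lambda=1$, and let $r$ be the largest power of two not exceeding $S$. All streams $Q_y$ coincide, and we let $P$ be this stream. The two lemmas give $\Omega(1)$. This also covers the case $\Psi<2$. ∎

In the first instance, every $Q_y$ is a subsequence of $P$ listed in lexicographic order of $(t,k,a)$, with the padding last. So a correct prediction of the relative order does not help. The proof also allows the mechanism to see each block in full before answering it.

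## 6 Conclusion

We determined, up to logarithmic factors, how the competitive ratio for private counting queries depends on both kinds of prediction error. Under arbitrary arrivals, a curator can tolerate about $\sqrt S$ errors of either kind. Beyond that point the ratio grows polynomially, and much more slowly for false positives than for missed queries.

Three questions remain. First, SIEVE searches over subsets, maintains exponentially many experts and uses exact fixed points, and we do not know whether its guarantee is achievable in polynomial time. Second, the hard instances use a domain and databases of size exponential in $D$. Database size is irrelevant for mechanisms that add data-independent noise, such as LAPRAS, but other mechanisms may do better on small databases. Third, our upper bound covers Boolean queries fixed in advance, and we have not treated real-valued or adaptively chosen queries.

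## 7 Impact Statement

This work is theoretical. Its privacy guarantee holds however wrong the prediction is, provided the prediction and the queries do not themselves depend on the private data.

## Appendix A. Theoretical Analysis

### A.1 Proof of Lemma 3.4

Columns of $W$ can be deleted or duplicated by doing the same to $R$. For (1), restrict an optimal $L$ to each set of rows. For (2), place $\sqrt2L$ and $\sqrt2L'$ side by side, and stack $R/\sqrt2$ on $R'/\sqrt2$. The statement about stacking follows by padding with zero rows.

For (3), use $L=\sqrt c\,I$. In the other direction, an entry equal to one forces its row of $L$ to have norm at least one.

For (4), let $LR$ be a normalized factorization. Every $z\in\{\pm1\}^d$ is a difference of two columns, so $z=L\rho$ with $\|\rho\|\le2$. Hence $d=\langle z,L\rho\rangle\le2\|L^\top z\|$. Squaring and averaging over $z$ gives $d^2\le4\|L\|_F^2$. ∎

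### A.2 Proof of Lemma 4.2

Let $d=\lceil4\sqrt s\rceil$, and regard $U$ as a set of at most $M$ distinct queries.

**The potential.** This step is the argument of Alon et al. (2021), applied to a class suited to our problem. A *hypothesis* is a pair $(j,Z)$, where $j$ is a record and $Z\subseteq U$ has no shattered subset of more than $d$ queries. A set $\mathcal H$ of hypotheses *shatters* $Y\subseteq U$ if every pattern in $\{0,1\}^Y$ equals $(q(j))_{q\in Y}$ for some $(j,Z)\in\mathcal H$ with $Y\subseteq Z$. Any such $Y$ has $|Y|\le d$.

Let $\mathrm{sh}(\mathcal H)$ count the sets that $\mathcal H$ shatters. Then $\mathrm{sh}(\mathcal H)\le(M+1)^d$, and $\mathrm{sh}(\mathcal H)\ge1$ if $\mathcal H$ is nonempty. For a query $q$ and a bit $b$, let $\mathcal H_{q,b}=\{(j,Z)\in\mathcal H:q\in Z,\ q(j)=b\}$. We have

$$\mathrm{sh}(\mathcal H)\ge\mathrm{sh}(\mathcal H_{q,0})+\mathrm{sh}(\mathcal H_{q,1}).\tag{3}$$

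Indeed, a set shattered by either subclass omits $q$ and is shattered by $\mathcal H$. If $Y$ is shattered by both, then $\mathcal H$ also shatters $Y\cup\{q\}$.

**The predictors.** Start with all hypotheses. On query $q$, predict the bit $b$ that maximizes $\mathrm{sh}(\mathcal H_{q,b})$, choosing $0$ in a tie. A *correction* at this step then replaces $\mathcal H$ by $\mathcal H_{q,1-b}$. By (3), a correction at least halves $\mathrm{sh}(\mathcal H)$. Without a correction, $\mathcal H$ is unchanged.

For each $C\subseteq[s]$ with $|C|\le k$, our family contains the predictor that makes corrections exactly at the times in $C$. There are at most $(s+1)^k$ such sets.

**Existence of a good predictor.** Fix an admissible $T$ and a record $j$. Mark each time independently with probability $1/\theta$. Run the rule above, making a correction whenever the time is marked and the prediction differs from $q(j)$. Abort immediately after the $(k+1)$-th correction, if there is one. Let $X$ be the number of wrong predictions made.

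Whether the run reaches time $t$ and is wrong there depends only on earlier marks. The expected number of corrections is therefore $\mathbb EX/\theta$, which gives $\mathbb EX\le(k+1)\theta$.

Let $Z$ be the set of queries at marked times. Restricting an optimal factorization of $T$ to the marked rows gives $\mathbb E\,\mathrm{OPT}(Z)\le\Phi/\theta=s$. By Markov's inequality, some marking satisfies both

$$X\le3(k+1)\theta\qquad\text{and}\qquad\mathrm{OPT}(Z)\le3s.$$

Fix this marking. By Lemma 3.4(1) and (4), shattered subsets of $Z$ have size at most $2\sqrt{3s}\le d$. So $(j,Z)$ is a hypothesis, and it survives every correction. The potential thus stays at least one, and there are at most $\lfloor d\log_2(M+1)\rfloor=k$ corrections. The run does not abort, and it coincides with the run of a predictor in the family. ∎

### A.3 Proof of Lemma 4.3

For a positive vector $p$, let $D_p=\mathrm{diag}(p)$. For a positive semidefinite matrix $G$, define

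$$X(p,G)=D_p^{-1/2}\big(D_p^{1/2}GD_p^{1/2}\big)^{1/2}D_p^{-1/2},$$

$$f(p,G)=\sum_cp(c)\,X(p,G)_{cc}=\mathrm{tr}\big(D_p^{1/2}GD_p^{1/2}\big)^{1/2}.$$

We use three properties.

**(a)** *In the semidefinite order, $X(p,G)$ is increasing in $G$ and decreasing in $p$.* The first claim is operator monotonicity of the square root. For the second, let $p\le p'$ and $X'=X(p',G)$. Then $X'D_pX'\preceq X'D_{p'}X'=G$. Conjugating by $D_p^{1/2}$ and taking square roots gives $X'\preceq X(p,G)$.

**(b)** *The value $f(p,A^\top A)$ is increasing in $p$ and is at most $\sqrt{\mathrm{OPT}(A)\|p\|_1}$.* It equals $\mathrm{tr}(AD_pA^\top)^{1/2}$, which gives monotonicity. It is also the trace norm of $AD_p^{1/2}$. For a normalized factorization $A=LR$, this is at most $\|L\|_F\|RD_p^{1/2}\|_F\le\|L\|_F\sqrt{\|p\|_1}$.

**(c)** *If $G'=G+aa^\top$, then $aa^\top\preceq2\big(f(p,G')-f(p,G)\big)X(p,G')$.* Let $V$ and $W$ be the square roots of $D_p^{1/2}GD_p^{1/2}$ and $D_p^{1/2}G'D_p^{1/2}$, and let $b=D_p^{1/2}a$. Then $W^2=V^2+bb^\top$, so the range of $W$ contains $b$ and the range of $V$. Expanding $\mathrm{tr}\big((W-V)W^+(W-V)\big)\ge0$ gives

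$$b^\top W^+b=\mathrm{tr}\,W-\mathrm{tr}(VW^+V)\le2(\mathrm{tr}\,W-\mathrm{tr}\,V).$$

Now use $bb^\top\preceq(b^\top W^+b)W$ and conjugate by $D_p^{-1/2}$.

**The weights.** Write the rows of $A$ as column vectors $a_t$, and let $G_t=\sum_{i\le t}a_ia_i^\top$. Let $\phi_t=\sqrt{\mathrm{OPT}(a_1,\dots,a_t)}\le t$ and $p_0=\pi$. At step $t$, put

$$Y_t(p)=X(p,G_t)-X(p,G_{t-1})\succeq0.$$

Choose $p_t$ to be a fixed point of the map

$$p\ \mapsto\ \Big(\min\big\{(t+2)^2,\ p_{t-1}(c)\exp(Y_t(p)_{cc})\big\}\Big)_c$$

on the box $\prod_c[p_{t-1}(c),(t+2)^2]$. The box is nonempty by induction, and the map sends it continuously into itself. Brouwer's theorem provides the fixed point. Set

$$Y_t=Y_t(p_t),\qquad\Delta_t=\sum_cp_t(c)(Y_t)_{cc}=f(p_t,G_t)-f(p_t,G_{t-1}).$$

The weights increase with $t$, so (b) gives $f(p_t,G_{t-1})\ge f(p_{t-1},G_{t-1})$. Telescoping yields

$$\sum_{i\le t}\Delta_i\le f(p_t,G_t)\le\phi_t\sqrt{\|p_t\|_1}.\tag{4}$$

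From $p_t(c)\le p_{t-1}(c)e^{(Y_t)_{cc}}$ and $1-e^{-z}\le z$, we get $p_t(c)-p_{t-1}(c)\le p_t(c)(Y_t)_{cc}$. Summing over columns and steps and using (4) gives $\|p_t\|_1\le1+\phi_t\sqrt{\|p_t\|_1}$. Hence

$$\|p_t\|_1\le(1+\phi_t)^2\le(1+t)^2.\tag{5}$$

In particular, the cap $(t+2)^2$ is never reached. With $X_t=\sum_{i\le t}Y_i$, it follows that

$$(X_t)_{cc}=\ln\big(p_t(c)/\pi_c\big).\tag{6}$$

**The plan.** By induction and (a), we have $X_{t-1}\succeq X(p_{t-1},G_{t-1})\succeq X(p_t,G_{t-1})$, and hence $X_t\succeq X(p_t,G_t)$. Let $R_t$ stack the matrices $Y_1^{1/2},\dots,Y_t^{1/2}$, so that $R_t^\top R_t=X_t$. By (c),

$$a_ta_t^\top\preceq2\Delta_tR_t^\top R_t.$$

So the equation $R_t^\top\ell_t=a_t$ is solvable, and its least-norm solution satisfies $\|\ell_t\|^2\le2\Delta_t$. The plan outputs this $\ell_t$.

**Cost and load.** By (4) and (5), the cost is at most $2\phi_\tau(1+\phi_\tau)$. A Boolean matrix has $\phi_\tau=0$ or $\phi_\tau\ge1$, so this is at most $4\,\mathrm{OPT}(A)$.

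After padding the vectors $\ell_t$ with zeros, we have $A=LR_\tau$. Column $c$ therefore has load at most $(X_\tau)_{cc}$. Return $\pi'=p_\tau/\|p_\tau\|_1$. By (5) and (6),

$$(X_\tau)_{cc}=\ln(\pi'_c/\pi_c)+\ln\|p_\tau\|_1\le\ln(\pi'_c/\pi_c)+2\ln(1+\tau).\qquad∎$$
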